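\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The query complexity of active global null testing with inexact proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ test statistics are expensive to obtain and that each has a cheap proxy. The proxies may be wrong in any way, and may depend on all of the true statistics. How many true statistics must be queried to test the global null as powerfully as if all had been observed? We answer this question for Gaussian statistics, and for all tests at once. For independent statistics, every level $\alpha$ test has an active counterpart that keeps level $\alpha$ under arbitrary proxies and makes about $\sqrt K+\sigma^2K$ queries. Whenever the proxies are accurate to within $\sigma$, it has essentially the power of the original test against every alternative, at relative efficiency $1-\varepsilon$. A matching lower bound shows that this budget is optimal: up to a constant when $\sigma^2=K^{-a}$ with $a\ne1/2$, and always up to a factor $\log K$. The construction extends to correlated statistics and to superuniform p-values. Reproducing the rejections of a test, as opposed to its power, is polynomially harder. Even with exact proxies, it takes $K^{3/4}$ queries up to a logarithmic factor.
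\end{abstract}

\tableofcontents

\section{Introduction}
Large studies often cannot afford to compute every test statistic, although a pretrained model or a fast approximation can predict all of them. Xu, Wang, Wasserman, Roeder and Ramdas \cite{xu} introduced \emph{active} testing for this situation. The analyst sees a proxy for each statistic and chooses which true statistics to query. The resulting inference must be valid however the proxies were produced, and however they depend on the truth.

Their constructions settle validity, but leave open how much can be saved without losing power. Their active p-value is queried with probability $1-\gamma Q$, where $Q$ is the proxy p-value and $\gamma<1$. Under the null it therefore makes at least $K/2$ queries on average, even when all $K$ proxies are perfect. In this paper we determine the budget that is really needed to test the global null, the problem that they single out as the building block for family-wise and simultaneous error control.

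The difficulty is that global null tests are so varied. The evidence may sit in one coordinate, be spread thinly over all of them, or be visible only through a nonlinear pattern such as a large eigenvalue. Dishonest proxies can fabricate any of these. Honest proxies are slightly wrong in every coordinate, so a disagreement with the truth does not by itself reveal a fabrication.

\paragraph{Outline} The rest of this section states the main theorem and discusses applications and earlier work. Section~\ref{sec:main} constructs the active test and proves the theorem. Section~\ref{sec:p} treats superuniform p-values. Section~\ref{sec:lower} gives the matching lower bound, and Section~\ref{sec:cover} shows that reproducing rejections costs more than reproducing power.

\subsection{Active tests: full power from few queries}
Let $Z\sim N(\mu,\Sigma)$ be the vector of $K\ge2$ true statistics, where $\Sigma$ is a known correlation matrix with smallest eigenvalue $\lambda>0$. We test $H_0:\mu=0$. A \emph{full-data test} is a measurable $\phi:\R^K\to[0,1]$, with power function $\beta_\phi(\mu)=\E_\mu[\phi(Z)]$.

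Let $X\in\R^K$ be the vector of proxies. An \emph{active test with budget $B$} sees $X$, queries at most $B$ coordinates of $Z$, and decides whether to reject. It may query adaptively and use randomness that is independent of $(X,Z)$. It has \emph{level $\alpha$} if
\[
\Prob(\text{reject})\le\alpha\quad\text{for every joint law of }(X,Z)\text{ with }Z\sim N(0,\Sigma).
\]
In particular, the proxies may be chosen by an adversary who has seen $Z$ and knows the test. We call the proxies \emph{$\sigma$-accurate} if $\|X-Z\|_\infty\le\sigma$. Their errors may be biased and dependent.

\begin{theorem}\label{thm:main}
Let $\alpha,\varepsilon\in(0,1/2]$, $\sigma\in[0,1]$, $\theta\ge1$ and $L=\log(10/(\alpha\varepsilon))$. For every full-data test $\phi$ of level $\alpha$, there is an active test of level $\alpha$ with budget
\begin{equation}\label{eq:budget}
B\le\frac{CL^3}{\lambda\varepsilon^3}\Big(K^{1/\theta}\|\Sigma\|_F+\theta\sigma^2K\Big),
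\end{equation}
where $C$ is a universal constant, such that for every $\mu\in\R^K$ and every joint law with $Z\sim N(\mu,\Sigma)$,
\begin{equation}\label{eq:power}
\Prob(\text{reject})\ge(1-\varepsilon)\,\beta_\phi\big(\sqrt{1-\varepsilon}\,\mu\big)-\varepsilon\alpha-\Prob(\|X-Z\|_\infty>\sigma).
\end{equation}
\end{theorem}

Multiplying $\mu$ by $\sqrt{1-\varepsilon}$ is the effect of discarding a fraction $\varepsilon$ of the sample behind each statistic. So \eqref{eq:power} says that the active test has relative efficiency essentially $1-\varepsilon$, simultaneously against all alternatives.

To read the budget, fix $\alpha$ and $\varepsilon$ and take $\Sigma=I$, so that $\|\Sigma\|_F=\sqrt K$. The choice $\theta=1\vee\log K$ gives
\[
B=O(\sqrt K+\sigma^2K\log K).
\]
If $\sigma^2\ge K^{-a}$ for a fixed $a\in[0,1/2)$, the choice $\theta=1/(1/2-a)$ gives $B=O(\sigma^2K)$. The same rates hold whenever the eigenvalues of $\Sigma$ are bounded above and below. Theorem~\ref{thm:lower} shows that order $\sqrt K+\sigma^2K$ is necessary. The first term is the price of not trusting the proxies, and the second is the price of their inaccuracy.

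\subsection{Motivating applications}
\begin{enumerate}
\item \emph{Approximate computation.} In a perturbation screen, one may ask whether a perturbation affects any of $K$ genes, with a fast approximation standing in for each expensive $z$-score. Theorem~\ref{thm:main} covers the sum, chi-squared, maximum, Simes and higher criticism tests. If the approximation errors are sub-Gaussian with scale $\sigma_0$, one can take $\sigma=\sigma_0\sqrt{2\log(2K/\varepsilon)}$.
\item \emph{Structured signals.} Scan statistics, the top singular value of a matrix of $z$-scores, and Bayes factors for arbitrary priors are not sums over coordinates. They obey the same bound, which does not depend on the complexity of the class of signals.
\item \emph{Contaminated predictions.} A model may have been trained on the very data that produce $Z$. Validity is unaffected.
\end{enumerate}

\paragraph{Related work.} Kuang, Gang and Xia \cite{kuang} extend the framework of \cite{xu} to an exact budget. They prove optimality and admissibility results for the active statistic reported for each hypothesis. Prediction-powered and active inference \cite{ppi,zrnic} correct averages and estimating equations, as the difference estimator of survey sampling does \cite{cassel}. Csillag, Struchiner and Goedert \cite{csillag} apply this correction to e-values that are products of bounded factors.

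In the theory of interactive proofs, a claimed sum can be verified to relative accuracy $\delta$ with order $1/\delta$ queries, by sampling terms in proportion to their claimed size. See Azar, Goldwasser, Moitra and Perdomo \cite{azar}, and \cite{rvw} for an earlier additive version. For a single sum, this idea with $\delta=K^{-1/2}$ suggests the term $\sqrt K$, and the variance of the difference estimator suggests the term $\sigma^2K$. Our contribution is that no test is harder than a sum. We know of no earlier sublinear budget that applies to all tests of a Gaussian mean vector, even with exact proxies.

The proof borrows several tools. Convexity comes from Birnbaum's complete class theorem \cite{birnbaum,mt} and Ehrhard's inequality \cite{ehrhard}. The Lipschitz bound in Lemma~\ref{lem:lip} is the one behind randomized smoothing \cite{cohen}. Sampling in proportion to squared entries comes from randomized linear algebra \cite{fkv}. Section~\ref{sec:cover} uses Ball's bound on Gaussian surface area \cite{ball} and a version of Nazarov's random polytope \cite{nazarov}.

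\section{The validity and power of the active test}\label{sec:main}
We first replace $\phi$ by a smooth test whose rejection probability is an increasing function of a convex function. We then estimate that probability from a uniform sample, which corrects for all the small proxy errors. Finally, we audit the coordinates at which a large error could matter. Convexity is what allows the gradient to identify those coordinates.

Throughout, $W,W'$ are independent standard Gaussian vectors, $\|\cdot\|$ is the Euclidean norm, and $x_O$ is the restriction of $x$ to $O\subseteq[K]$. We write $\Phi$ for the standard normal c.d.f., $\bar\Phi=1-\Phi$, $\varphi_a$ for the $N(0,a^2)$ density, and
\[
S_aG(y)=\E[G(y+aW)].
\]
We use two standard facts \cite{blm}. The Gaussian Poincar\'e inequality states that $\Var G(W)\le\E\|\nabla G(W)\|^2$. Gaussian isoperimetry implies that an $\ell$-Lipschitz function of $W$ exceeds its median by more than $t\ge0$ with probability at most $\bar\Phi(t/\ell)$.

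\subsection{Smoothing an arbitrary test}
For $\kappa\in(0,1)$, let $\Lambda(\kappa)=1+\sqrt{2\log(1/\kappa)}$.

\begin{lemma}\label{lem:lip}
The function $v\mapsto\log(\kappa+\Phi(v))$ is $\Lambda(\kappa)$-Lipschitz. If $G:\R^K\to[0,1]$ is measurable and $0<S_aG<1$, then $\Phi^{-1}(S_aG)$ is smooth and $a^{-1}$-Lipschitz. Consequently, $\log(\kappa+S_aG)$ is $\Lambda(\kappa)/a$-Lipschitz for every measurable $G:\R^K\to[0,1]$.
\end{lemma}
\begin{proof}
Let $v_0=\sqrt{2\log(1/\kappa)}$. For $v\ge-v_0$, the Mills ratio bound gives $\varphi_1(v)/\Phi(v)\le1+v_0$. For $v<-v_0$, we have $\varphi_1(v)/\kappa\le1$. This proves the first claim. The Neyman--Pearson lemma for $N(y,a^2I)$ against $N(y',a^2I)$ gives
\[
S_aG(y')\le\Phi\big(\Phi^{-1}(S_aG(y))+\|y-y'\|/a\big),
\]
which proves the second. The third follows by composition, since $S_aG$ is constant if it ever equals $0$ or $1$.
\end{proof}

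We need two published results.
\begin{itemize}
\item \emph{Birnbaum's theorem} \cite{birnbaum,mt}. For every test $\phi$ of $\mu=0$ in the model $N(\mu,\Sigma)$, there is a closed convex set $\cC$ with $\Prob_\mu(Z\notin\cC)\ge\beta_\phi(\mu)$ for all $\mu$, with equality at $\mu=0$.
\item \emph{Ehrhard's inequality} \cite{ehrhard}. If $\cC$ is convex and $\nu$ is a nondegenerate Gaussian measure, then $y\mapsto\Phi^{-1}(\nu(\cC-y))$ is concave.
\end{itemize}
Fix the set $\cC$ given by Birnbaum's theorem. We assume that $\cC\ne\R^K$, since otherwise we may never reject. Set
\[
\delta=\frac{\varepsilon}{10},\quad\eta=\delta\alpha,\quad\rho=\sqrt{1-\varepsilon},\quad s^2=\frac{\varepsilon\lambda}{3},\quad\Lambda=\Lambda(\eta),\quad r=\frac{\delta s}{\Lambda\sqrt\theta}.
\]
Then $L=\log(1/\eta)$, $\Lambda^2\le6L$, $r\le s$ and $r\le\delta\le1/20$. The matrix $\Gamma=\varepsilon\Sigma-\rho^2(r^2+s^2)I$ satisfies $\Gamma\succeq s^2I$. Define $h$ by
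\[
\Phi(h(y))=\Prob(\rho y+\Gamma^{1/2}W\notin\cC).
\]
The function $h$ is convex by Ehrhard's inequality. Since $\Gamma\succeq s^2I$, the right side has the form $S_sG(\rho y)$, so $h$ is smooth and $s^{-1}$-Lipschitz by Lemma~\ref{lem:lip}. Now let
\[
f=\eta+\Phi(h),\qquad g=S_sf,\qquad\Psi=S_rg.
\]
Adding up the covariances, we get
\begin{equation}\label{eq:psi}
\Psi=\eta+\psi,\qquad\text{where }\psi(z)=\Prob(\rho z+\sqrt\varepsilon\,\Sigma^{1/2}W\notin\cC).
\end{equation}
Because $\rho Z+\sqrt\varepsilon\,\Sigma^{1/2}W\sim N(\rho\mu,\Sigma)$, it follows that
\begin{equation}\label{eq:psipower}
\E_0[\psi(Z)]\le\alpha,\qquad\E_\mu[\psi(Z)]\ge\beta_\phi(\rho\mu).
\end{equation}
Our task is thus to estimate $\Psi(Z)$ in such a way that no proxies can inflate the estimate.

Let $u(y)=\nabla h(y)/\|\nabla h(y)\|$, or a fixed unit vector where the gradient vanishes. Convexity gives $h(y+d)\ge h(y)-|\ip{u(y)}{d}|/s$. By the first claim of Lemma~\ref{lem:lip},
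\begin{equation}\label{eq:convex}
f(y)-f(y+d)\le\frac{\Lambda}{s}\,f(y)\,|\ip{u(y)}{d}|\qquad\text{for all }y,d\in\R^K.
\end{equation}
We measure the importance of coordinate $i$ by
\[
F_i=S_s\big(fu_i^2/2\big)+\frac{\eta}{2K}.
\]
These functions take values in $(0,1]$ and satisfy $\sum_iF_i=(g+\eta)/2\le g$.

\begin{lemma}\label{lem:regular}
For every $y\in\R^K$, we have $\Var g(y+rW)\le2\delta^2\Psi(y)^2$. Further, the median of $F_i(y+rW)$ is at least $S_rF_i(y)/(2K^{1/\theta})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lip}, $w\mapsto\log g(y+rw)$ is Lipschitz with constant $\Lambda r/s\le\delta$. The Poincar\'e inequality gives $\Var g(y+rW)\le\delta^2(\Var g(y+rW)+\Psi(y)^2)$, and the first claim follows.

Similarly, $w\mapsto\log F_i(y+rw)$ is Lipschitz with constant
\[
\ell=\Lambda\big(\eta/(2K)\big)\,r/s\le\delta\big(1+\sqrt{2\log(2K)}\big)/\sqrt\theta.
\]
Hence $\ell^2/2\le(\log K)/\theta$. By isoperimetry, the ratio of the mean of $F_i(y+rW)$ to its median is at most $\E[e^{\ell(W_1)_+}]\le1/2+e^{\ell^2/2}\le2K^{1/\theta}$.
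\end{proof}

\subsection{Correcting small errors in any smoothed function}
Fix proxies $x$ and true values $z$. Let
\[
\tau=\frac1{100},\qquad b=\min\Big\{1,\ \frac1K+\frac{2\sigma^2}{\tau r^2}\Big\},
\]
and draw independent query indicators $T_i\sim\Bern(b)$. Plugging the usual corrected values $x_i+T_i(z_i-x_i)/b$ into a nonlinear function would create a bias that grows with $K$. We instead apply the correction to each factor of the smoothing kernel. For bounded measurable $G$, define
\begin{equation}\label{eq:est}
\widehat SG=\int G(v)\prod_{i=1}^K\Big[\Big(1-\frac{T_i}{b}\Big)\varphi_r(v_i-x_i)+\frac{T_i}{b}\,\varphi_r(v_i-z_i)\Big]\,dv.
\end{equation}
This uses $z_i$ only when $T_i=1$. The following variance bound does not involve the dimension.

\begin{proposition}\label{prop:est}
If $\|x-z\|_\infty\le\sigma$, then $\E[\widehat SG]=S_rG(z)$ and $\Var(\widehat SG)\le\tau\Var G(z+rW)$.
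\end{proposition}
\begin{proof}
Let $Y=z+rW$, $\xi_i=1-T_i/b$ and $D_i=\varphi_r(Y_i-x_i)/\varphi_r(Y_i-z_i)-1$. Then
\[
\widehat SG=\E_Y\Big[G(Y)\prod_i(1+\xi_iD_i)\Big].
\]
The $D_i$ are independent and centered, with variances $\chi_i^2=e^{(x_i-z_i)^2/r^2}-1$. We discard the indices with $\chi_i=0$. The $\xi_i$ are independent and centered, with variance $1/b-1$. We have $(1/b-1)\chi_i^2\le\tau$: this is trivial if $b=1$, and otherwise $\sigma^2/r^2\le1$, so that $\chi_i^2\le2\sigma^2/r^2\le\tau b$.

Expanding the product gives
\[
\widehat SG=\sum_Jc_J\prod_{i\in J}\xi_i\chi_i,\qquad c_J=\E\Big[G(Y)\prod_{i\in J}\frac{D_i}{\chi_i}\Big].
\]
The terms of this sum are orthogonal, and $c_\emptyset=S_rG(z)$. Therefore
\[
\Var(\widehat SG)\le\sum_{J\ne\emptyset}\tau^{|J|}c_J^2\le\tau\Var G(Y).
\]
The last step is Bessel's inequality for the orthonormal family $\prod_{i\in J}D_i/\chi_i$.
\end{proof}

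\subsection{Auditing for large errors}
Algorithm 1 describes one round of the procedure. Its parameters are an integer $m$ and a tolerance $\Delta\in[\sqrt K,\infty]$. It makes at most $100bK+3m$ queries.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: one round of estimation and auditing.}
\begin{enumerate}
\item Draw $T_i\sim\Bern(b)$ independently. If $\sum_iT_i>100bK$, output $V=0$ and stop. Otherwise query every $i$ with $T_i=1$.
\item Compute
\[
\widehat N=\|x\|^2+\sum_i\frac{T_i}{b}(z_i^2-x_i^2),\qquad\widehat w_i=\int_0^1\big(\widehat S\,\ind{F_i>t}\big)^2\,dt.
\]
\item Query $m$ independent indices from each of three distributions: uniform, proportional to $x_i^2$, and proportional to $\widehat w_i$. Skip a distribution whose weights all vanish.
\item Output $V=0$ if $\widehat N<K-2\Delta$, or if some queried index has $|x_i-z_i|>\sigma$. Otherwise output $V=\widehat Sg$.
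\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:round}
Fix $x,z\in\R^K$, and let $A=2\cdot10^4K^{1/\theta}\Lambda^2/(s\delta)^2$.
\begin{enumerate}
\item[(i)] If $\|x-z\|_\infty\le\sigma$ and $\|z\|^2\ge K-\Delta$, then $V\ge(1-\delta)\Psi(z)$ with probability at least $0.9$.
\item[(ii)] Whatever $x$ is, $V\le(1+3\delta)\Psi(z)$ with probability at least $0.9$, provided that either
\begin{enumerate}
\item[(a)] $\|z\|^2\le K+\Delta$ and $m\ge12A\Delta$, or
\item[(b)] $\|z\|_\infty\le M$ and $m\ge8M\sqrt{AK}$ for some $M\ge1$.
\end{enumerate}
\end{enumerate}
\end{proposition}
\begin{proof}
Let $O=\{i:|x_i-z_i|>\sigma\}$ be the set of large errors. Let $y$ equal $x$ on $O$ and $z$ elsewhere, so that $\|x-y\|_\infty\le\sigma$. Consider an ideal run that uses the same randomness but has true values $y$. If the ideal run queries no index in $O$, the two runs coincide. Otherwise the real run outputs $0$. All estimates below refer to the ideal run, and we define them by their formulas even when step 1 stops.

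\emph{Accuracy of the estimates.} Proposition~\ref{prop:est}, Lemma~\ref{lem:regular} and Chebyshev's inequality give
\begin{equation}\label{eq:V}
\Prob\big(|\widehat Sg-\Psi(y)|>\delta\Psi(y)\big)\le2\tau=0.02.
\end{equation}
The estimate $\widehat N$ has mean $\|y\|^2$ and variance at most $(1/b-1)\sigma^2\|x+y\|^2\le r^2\|x+y\|^2/200$. Since $\|x+y\|\le2\|y\|+\sqrt K$ and $r\le1/20$,
\begin{equation}\label{eq:N}
\Prob\Big(\big|\widehat N-\|y\|^2\big|>\frac{2\|y\|+\sqrt K}{10}\Big)\le0.01.
\end{equation}

\emph{Proof of (i).} Here $O=\emptyset$ and $y=z$. Step 1 stops with probability at most $0.01$. Suppose that the event in \eqref{eq:N} does not occur. If $\|z\|^2\le K$, then $\widehat N\ge\|z\|^2-0.3\sqrt K\ge K-2\Delta$. If $\|z\|^2>K$, then $\widehat N\ge K-0.3\sqrt K$, because $v^2-v/5$ is increasing for $v\ge1$. In both cases the check on $\widehat N$ passes, and \eqref{eq:V} gives the claim.

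\emph{The audit weights.} Define the importance of the large errors as
\[
\omega=\frac{1}{\Psi(y)}\sum_{i\in O}S_rF_i(y).
\]
Let $p_i(t)=\Prob(F_i(y+rW)>t)$ and $\widehat p_i(t)=\widehat S\,\ind{F_i>t}$. By Proposition~\ref{prop:est}, $\widehat p_i(t)$ has mean $p_i(t)$ and variance at most $\tau p_i(t)(1-p_i(t))$. In particular $\E[\widehat p_i(t)^2]\le p_i(t)$, so
\[
\E\sum_i\widehat w_i\le\sum_iS_rF_i(y)\le\Psi(y).
\]
Thus $\sum_i\widehat w_i\le100\Psi(y)$ with probability at least $0.99$.

For a lower bound on $O$, let $a_i$ be the median of $F_i(y+rW)$, and let $a=\sum_{i\in O}a_i$. Consider the $L^2$ norm on $\{(i,t):i\in O,\ 0<t<a_i\}$, a set of total length $a$. On this set $p\ge1/2$, so $\|p\|_{L^2}\ge\sqrt a/2$. Also $\E\|\widehat p-p\|_{L^2}^2\le\tau a/4$. By Markov's inequality, $\|\widehat p-p\|_{L^2}\le\sqrt a/4$ with probability at least $1-4\tau=0.96$. On that event,
\[
\sum_{i\in O}\widehat w_i\ge\|\widehat p\|_{L^2}^2\ge\frac a{16}\ge\frac{\omega\Psi(y)}{32K^{1/\theta}},
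\]
where the last inequality is Lemma~\ref{lem:regular}. Hence, with probability at least $0.95$, the third distribution in step 3 gives $O$ mass at least $\omega/(3200K^{1/\theta})$.

\emph{Proof of (ii).} The real run outputs $0$ with probability at least $0.9$ in each of the following cases.
\begin{itemize}
\item If $\omega>10^4K^{1/\theta}/m$, then $O$ is missed with probability at most $0.05+e^{-3}\le0.1$.
\item If $|O|>3K/m$ or $\|x_O\|^2>3\|x\|^2/m$, then $O$ is missed with probability at most $e^{-3}$.
\item If $\|y\|^2<K-3\Delta$, then $\widehat N<K-2\Delta$ with probability at least $0.99$, by \eqref{eq:N}.
\end{itemize}
These conditions are not random, so we may assume that none of them holds. Since $m\ge6$ and $\sigma\le1$, we then have
\begin{equation}\label{eq:xO}
\|x_O\|^2\le\frac6m\|x_{O^c}\|^2\le\frac{12}{m}\big(\|z\|^2+K\big).
\end{equation}

We claim that $\|z-y\|^2\le m/A$. Note that $\|z-y\|^2\le2\|z_O\|^2+2\|x_O\|^2$. Under (a), \eqref{eq:xO} gives $\|x_O\|^2\le36\Delta^2/m\le\Delta$. Therefore
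\[
\|z_O\|^2=\|z\|^2-\|y\|^2+\|x_O\|^2\le5\Delta,
\]
and $\|z-y\|^2\le12\Delta\le m/A$. Under (b), we have $\|x_O\|^2\le24KM^2/m$ and $\|z_O\|^2\le|O|M^2\le3KM^2/m$. So $\|z-y\|^2\le54KM^2/m\le m/A$, which proves the claim.

Now apply \eqref{eq:convex} at $Y=y+rW+sW'$ with $d=z-y$, which is supported on $O$. This gives
\begin{align*}
\Psi(y)-\Psi(z)&\le\frac\Lambda s\|z-y\|\;\E\big[f(Y)\|u(Y)_O\|\big]\\
&\le\frac\Lambda s\|z-y\|\,\sqrt{2\omega}\;\Psi(y)\ \le\ \delta\Psi(y).
\end{align*}
The second inequality is Cauchy--Schwarz, using $\E f(Y)=\Psi(y)$ and $\E[f(Y)\|u(Y)_O\|^2]\le2\omega\Psi(y)$. The third uses the claim, the bound $\omega\le10^4K^{1/\theta}/m$ and the definition of $A$. By \eqref{eq:V}, with probability at least $0.98$,
\[
V\le(1+\delta)\Psi(y)\le\frac{1+\delta}{1-\delta}\Psi(z)\le(1+3\delta)\Psi(z).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
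Take $\Delta=4L\|\Sigma\|_F$ and $m=\lceil12A\Delta\rceil$. Run Algorithm 1 independently $R$ times, where $R$ is the smallest odd integer that is at least $4L$. Let $V^*$ be the median of the outputs, draw an independent uniform variable $U$ on $(0,1)$, and
\[
\text{reject if and only if }U\le(1-6\delta)V^*.
\]
By Hoeffding's inequality, each conclusion of Proposition~\ref{prop:round} holds for $V^*$ with probability at least $1-e^{-0.32R}\ge1-\eta$, conditionally on $(X,Z)$. The number of queries is at most $R(100bK+3m)$. Substituting the values of $b$, $r$, $s$ and $A$ gives \eqref{eq:budget}.

\emph{Level.} Under the null, Lemma 1 of \cite{lm} shows that each of the events
\[
\|Z\|^2\ge K+2\|\Sigma\|_F\sqrt L+2\|\Sigma\|_{\mathrm{op}}L\qquad\text{and}\qquad\|Z\|^2\le K-2\|\Sigma\|_F\sqrt L
\]
has probability at most $e^{-L}=\eta$. The same is therefore true of $\{\|Z\|^2>K+\Delta\}$ and $\{\|Z\|^2<K-\Delta\}$. For any proxies, Proposition~\ref{prop:round}(ii)(a) and \eqref{eq:psipower} give
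\begin{equation}\label{eq:level}
\Prob(\text{reject})\le(1-6\delta)(1+3\delta)(\alpha+\eta)+2\eta\le(1-2\delta)\alpha+2\delta\alpha=\alpha.
\end{equation}

\emph{Power.} Anderson's inequality \cite{anderson} says that shifting a centered Gaussian vector cannot increase the probability of a centered ball. Hence $\Prob_\mu(\|Z\|^2<K-\Delta)\le\eta$ for every $\mu$. When $\|Z\|^2\ge K-\Delta$ and $\|X-Z\|_\infty\le\sigma$, Proposition~\ref{prop:round}(i) gives
\begin{equation}\label{eq:cond}
\Prob(\text{reject}\mid X,Z)\ge(1-\eta)(1-6\delta)(1-\delta)\psi(Z)\ge(1-\varepsilon)\psi(Z).
\end{equation}
Taking expectations and using \eqref{eq:psipower} yields \eqref{eq:power}.\qed

\section{Combining superuniform p-values}\label{sec:p}
Gaussianity of the alternative was needed mainly to obtain a convex acceptance region. Many combination tests already have one. Let $P_1,\dots,P_K\in(0,1)$ be the true p-values, set $Z_i=\Phi^{-1}(1-P_i)$, and transform the proxies in the same way. The Fisher, Stouffer, Bonferroni and harmonic mean tests all accept on a closed convex set $\cC$ that is \emph{decreasing}: if $z\in\cC$ and $z'\le z$ coordinatewise, then $z'\in\cC$. For Fisher's test and the harmonic mean, convexity follows from the log-concavity of $\bar\Phi$.

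\begin{theorem}\label{thm:p}
Let $\cC$ be closed, convex and decreasing, with $\Prob(W\notin\cC)\le\alpha$, and let the parameters be as in Theorem~\ref{thm:main}. There is an active test with budget
\[
B\le CL^3\varepsilon^{-3}\big(K^{1/\theta}\sqrt{K\log K}+\theta\sigma^2K\big)
\]
whose type I error is at most $\alpha$ under arbitrary proxies, whenever the true p-values are independent and superuniform. Whatever the law of $Z$, on the event $\|X-Z\|_\infty\le\sigma$ it satisfies
\[
\Prob(\text{reject}\mid X,Z)\ge(1-\varepsilon)\,\Prob\big(\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,W\notin\cC\mid Z\big),
\]
where $W$ is independent of $Z$.
\end{theorem}
\begin{proof}
Use the construction of Section~\ref{sec:main} with this $\cC$, $\Sigma=I$, $\Delta=\infty$, $M=\sqrt{2\log(2K/\eta)}$ and $m=\lceil8M\sqrt{AK}\rceil$. Apply it to the clipped vectors $X\vee(-M)$ and $Z\vee(-M)$. The budget bound follows by substitution. Clipping preserves $\sigma$-accuracy, and $\psi$ is coordinatewise increasing, so \eqref{eq:cond} gives the last claim.

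Under the null, we can couple $Z$ with $Z^*\sim N(0,I)$ so that $Z\le Z^*$. With probability at least $1-\eta$, we have $\|Z^*\|_\infty\le M$. On that event the clipped vector lies in $[-M,M]^K$ and is at most $Z^*$. Proposition~\ref{prop:round}(ii)(b) then gives $V^*\le(1+3\delta)\Psi(Z^*)$ with probability at least $1-\eta$, and \eqref{eq:level} applies.
\end{proof}

\paragraph{An active p-value for the global null} Suppose that we have nested regions $\cC_a$ of this kind, for levels $a$ in a finite grid $\mathcal G\subset(0,1/2]$. Compute $V_a^*$ for each level, using the common value $\eta=\delta\min\mathcal G/|\mathcal G|$. With a single uniform variable $U$, let $\tilde P$ be the smallest $a$ such that $U\le(1-6\delta)V_a^*$, or $1$ if there is none. Outside an event of null probability at most $(|\mathcal G|+1)\eta$, we have $V_{a'}^*\le(1+3\delta)\Psi_a(Z^*)$ for all $a'\le a$. The calculation in \eqref{eq:level} then gives $\Prob(\tilde P\le a)\le a$. Thus $\tilde P$ is a valid p-value, which can be passed to a multiple testing procedure across groups of hypotheses.

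\section{The budget cannot be reduced}\label{sec:lower}
In this section and the next, $\Sigma=I$. The power of the sum test at $\mu$ is determined by $K^{-1/2}\sum_i\mu_i$, and tends to one as this quantity grows. Below the budget $\sqrt K+\sigma^2K$, every active test has trivial power at some alternative that the sum test detects easily.

\begin{theorem}\label{thm:lower}
For all $t,\kappa>0$, there are $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $\sigma\in[0,1]$. For every active test of level $\alpha$ with budget $B\le c(\sqrt K+\sigma^2K)$, there are a mean vector with $K^{-1/2}\sum_i\mu_i\ge t$ and $\sigma$-accurate proxies at which its power is at most $\alpha+\kappa$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\paragraph{Can the assumptions be weakened?} Accuracy in the maximum norm cannot be replaced by a small mean squared error. Let $\mu$ have a single entry $2\sqrt{\log K}$ at a uniformly random position, and let $X=Z-\mu$. The maximum test detects this signal, and the mean squared error is only $4(\log K)/K$. Yet an active test cannot distinguish this situation from the null with $X=Z$ unless it queries that position. Its average power is therefore at most $\alpha+B/K$.

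Nor can we allow both arbitrary tests and arbitrary alternatives. Independent p-values that are uniform on $[0,1-t/K]$, with $t$ a large constant, are detected by their maximum. Under the null, an adversary can imitate them by redrawing each p-value that exceeds $1-t/K$. The redrawn set is independent of the resulting proxies, so the power with exact proxies is at most $\alpha+tB/K$.

\section{Reproducing rejections is harder than reproducing power}\label{sec:cover}
A more obvious strategy is to run the original test on the proxies and then check its verdict. We say that an active test \emph{covers} $\cC$ if it rejects with probability one whenever $X=Z\notin\cC$. The next theorem shows that this strategy cannot attain the budget of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cover}
Fix $\alpha,\varepsilon\in(0,1/2]$. The constants below depend only on $\alpha$ and $\varepsilon$.
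\begin{enumerate}
\item[(i)] Every closed convex $\cC$ with $\Prob(W\notin\cC)\le\alpha$ is covered by an active test of level $(1+\varepsilon)\alpha$ with budget $O(K^{3/4}\sqrt{\log K})$.
\item[(ii)] There is $c>0$ such that, for all large $K$, some closed convex $\cC$ with $\Prob(W\notin\cC)\le\alpha$ has the following property. Every active test that covers $\cC$ with budget at most $cK^{3/4}$ has type I error at least $0.9$ under some proxies.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cover}. In (ii), most of the null distribution lies within distance $O(K^{-1/4})$ of the boundary of $\cC$, so changing a few coordinates changes the verdict. Theorem~\ref{thm:main} shows that a test can do without such fragile rejections at almost no cost in efficiency.

\section{Conclusion}
For a Gaussian global null, proxies of accuracy $\sigma$ reduce the worst-case number of expensive statistics from $K$ to about $\sqrt K+\sigma^2K$, and no further. This holds for every test, and the level is protected against arbitrary proxies. The proof also says where to query: uniformly to correct small errors, and in proportion to the squared proxies and the smoothed squared gradient to catch large ones.

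Our results count queries only. We have not optimized the constants, and we make no claim that the set in Birnbaum's theorem or the integrals in \eqref{eq:est} can be computed efficiently for a general test. It remains open whether the logarithmic gaps near $\sigma^2=K^{-1/2}$ and in Theorem~\ref{thm:cover} are real, and whether the factor $\sqrt{1-\varepsilon}$ in \eqref{eq:power} can be removed at the same budget.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In each of two cases we construct a random $\mu$ and $\sigma$-accurate proxies under which the average power is at most $\alpha+\kappa/2$. In both, $K^{-1/2}\sum_i\mu_i$ has mean $2t$ and variance $O(t/\sqrt K)$, so it is at least $t$ with probability tending to one. Some realization of $\mu$ then has the required properties.

\paragraph{Case 1: $\sigma^2K\le\sqrt K$.} Here $B\le2c\sqrt K$, and we use exact proxies. Let the $\mu_i$ be i.i.d.\ $\Bern(p)$ with $p=2t/\sqrt K\le1/2$. The $Z_i$ are then i.i.d.\ with density $q=1+p(\ell-1)$ relative to $N(0,1)$, where $\ell(z)=e^{z-1/2}$. For $M\ge1$, consider the truncated density
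\[
\tilde q=1+p\big(\ell\wedge M-\E_0[\ell\wedge M]\big),\qquad\tfrac12\le\tilde q\le1+pM.
\]
We have
\[
\mathrm{KL}(q^{\otimes K}\,\|\,\tilde q^{\otimes K})\le K\chi^2(q\,\|\,\tilde q)\le8t^2\,\E_0[(\ell-M)_+^2].
\]
By Pinsker's inequality, we can choose $M=M(t,\kappa)$ so that the two product laws are within $\kappa/4$ in total variation.

Now draw $X\sim\tilde q^{\otimes K}$. Independently of $X$, mark each coordinate with probability $\pi=pM/(1+pM)$. Set $Z_i=X_i$ at unmarked coordinates, and draw $Z_i$ from the density $(1-(1-\pi)\tilde q)/\pi$ at marked ones. This density is nonnegative, and $Z\sim N(0,I)$, so the test rejects on $(X,Z)$ with probability at most $\alpha$. The run on $(X,X)$ queries a marked coordinate with probability at most $B\pi\le4ctM$, and otherwise agrees with the run on $(X,Z)$. The average power is thus at most $\alpha+4ctM+\kappa/4$, which is at most $\alpha+\kappa/2$ for small $c$.

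\paragraph{Case 2: $\sigma^2K>\sqrt K$.} Let $a=a_0\sigma$, where $a_0\in(0,1]$ will be chosen below. Then $B\le2ca^2K/a_0^2$. Let $p=4t/(a\sqrt K)$, which is less than one for large $K$. Draw $G\sim N(0,I)$, $\xi_i\sim\Bern(1/2)$ and $\zeta_i\sim\Bern(p)$, all independently, and set $X=G-a\xi$. Under the null, let $Z=G$. Under the alternative, let $Z=G+\mu$ with $\mu_i=a(1-\xi_i)\zeta_i$, which is independent of $G$. In both cases $Z_i-X_i\in\{0,a\}$, so the proxies are $\sigma$-accurate.

The law of $X$ is the same in both cases, and the $Z_i$ are independent given $X$. The conditional probability that $Z_i=X_i$ is $\pi_i$ under the null and $(1-p)\pi_i$ under the alternative, where
\[
o_i:=\frac{\pi_i}{1-\pi_i}=\frac{\varphi_1(X_i)}{\varphi_1(X_i+a)}=e^{aX_i+a^2/2}.
\]
Bounding KL by $\chi^2$, querying coordinate $i$ contributes at most $p^2o_i$ to the divergence of the alternative from the null. By the chain rule, the divergence between the two laws of everything that the test observes is at most
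\[
p^2\big(eB+K\,\E[o_1\ind{o_1>e}]\big)\le\frac{32e\,t^2c}{a_0^2}+\frac{16t^2}{a^2}\,e^{3/2-1/(16a^2)}.
\]
The second term follows from Cauchy--Schwarz, because $o_1\le e^{aG_1+a^2/2}$, and $o_1>e$ forces $G_1>1/(2a)$. That term tends to zero with $a$. We choose $a_0$ small and then $c$ small, so that Pinsker's inequality bounds the average power by $\alpha+\kappa/2$.\qed

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
Write $\gamma_K$ for the standard Gaussian measure on $\R^K$.

\paragraph{Part (i).} Let $\eta=\varepsilon\alpha/3$, $L=\log(1/\eta)$, $M=\sqrt{2\log(2K/\eta)}$ and $m\ge2L$. If $x\in\cC$, do not reject. Otherwise, let $u$ be the unit vector that points to $x$ from its projection onto $\cC$, so that $\ip ux>\sup_{v\in\cC}\ip uv$. Query $m$ indices from each of three distributions: uniform, proportional to $x_i^2$ (skipped if $x=0$), and proportional to $u_i^2$. Reject if all the queried values equal their proxies. This test covers $\cC$.

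Suppose that $\|z\|_\infty\le M$ and that the test rejects on $(x,z)$ with probability greater than $\eta$. Then each distribution gives $O=\{i:x_i\ne z_i\}$ mass at most $L/m$. Hence
\[
\|u_O\|^2\le\frac Lm,\qquad\|z_O\|^2\le\frac{LKM^2}{m},\qquad\|x_O\|^2\le\frac{2L}{m}\|x_{O^c}\|^2\le\frac{2LKM^2}{m}.
\]
By Cauchy--Schwarz, $\ip u{x-z}\le d:=3LM\sqrt K/m$. Thus $z+du\notin\cC$, and $z$ is within distance $d$ of the complement of $\cC$.

Ball \cite{ball} proved that every convex set in $\R^K$ has Gaussian surface area at most $4K^{1/4}$. The inner parallel sets of $\cC$ are convex, so by the coarea formula the set of such $z$ has measure at most $\alpha+4K^{1/4}d$. The type I error is therefore at most $\alpha+4K^{1/4}d+2\eta$. Taking $m=\lceil12LMK^{3/4}/\eta\rceil$ makes this at most $(1+\varepsilon)\alpha$.

\paragraph{Part (ii).} \emph{The set.} Let $t=K^{1/4}$ and $N=\lfloor\alpha/(40\bar\Phi(t))\rfloor$, and draw $v_1,\dots,v_N$ independently from $N(0,I)$. For a constant $D\ge0$, define
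\[
H_j(D)=\big\{z:\ip{v_j}{z}>(t-D/t)\sqrt K\big\},\qquad\cC=\bigcap_{j\le N}H_j(0)^c.
\]
Let $Z\sim N(0,I)$ be independent of the $v_j$, and let $\zeta=\|Z\|-\sqrt K$. Given $Z$, the events $\{Z\in H_j(D)\}$ are independent, each with probability $\bar\Phi\big((t-D/t)/(1+\zeta/t^2)\big)$.

For large $K$, the argument of $\bar\Phi$ is at least $t-(D+\zeta_+)/t$. The Gaussian hazard rate is at most $t+1\le2t$ on $(-\infty,t]$, and $\E e^{2\zeta_+}\le1+e^2\le9$ by Gaussian concentration. Therefore
\begin{equation}\label{eq:first}
\E\sum_j\gamma_K(H_j(D))\le9e^{2D}N\bar\Phi(t)\le\frac{\alpha e^{2D}}4.
\end{equation}
In the other direction, $\zeta$ converges in law to $N(0,1/2)$, and $\bar\Phi(t-y/t)/\bar\Phi(t)\to e^y$ for each fixed $y$. Restricting to $\zeta\ge-3$, we get
\[
\Prob\Big(Z\notin\bigcup_jH_j(D)\Big)\le10^{-4}+\exp(-\alpha e^{D-3}/40)+o(1).
\]
Fix $D=D(\alpha)>0$ so that this is at most $0.005$ for large $K$, and write $H_j=H_j(D)$.

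Call $z$ \emph{good} if it lies in some $H_j$ and if, for every $j$, at least $K/25$ coordinates satisfy $v_{ji}z_i\le-1$. We have $\Prob(v_{ji}Z_i\le-1)\ge2\bar\Phi(1)^2>1/20$ and $N=e^{O(\sqrt K)}$. By Hoeffding's inequality and a union bound, $Z$ is good with probability at least $0.99$ for large $K$. We now apply Markov's inequality three times, using \eqref{eq:first} at $0$ and at $D$. It shows that we can fix $v_1,\dots,v_N$ so that
\[
\gamma_K(\cC^c)\le\alpha,\qquad\sum_j\gamma_K(H_j)\le e^{2D},\qquad\gamma_K(\{z:z\text{ is good}\})\ge0.96.
\]

\emph{The proxies.} Let $p=25DK^{-3/4}$, and draw independent $\xi_i\sim\Bern(p)$. Obtain $X^j$ from $Z$ by reversing the sign of each coordinate with $\xi_i=1$ and $v_{ji}Z_i<0$. Set $X=X^j$ for the first $j$ with $Z\in H_j$, and $X=Z$ if there is none.

If $Z$ is good, then with probability $1-o(1)$ at least $pK/50$ coordinates with $v_{ji}Z_i\le-1$ are reversed. This raises the inner product with $v_j$ by at least $pK/25=D\sqrt K/t$. Hence $\Prob(X\notin\cC)\ge0.95$ for large $K$.

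\emph{The changes are rarely noticed.} Consider a test that covers $\cC$ with budget $B$. Let $q_i(x)$ be the probability that it queries $i$ when both the proxies and the true values equal $x$, so that $\sum_iq_i(x)\le B$. Let $Z^{(i)}$ be $Z$ with the sign of coordinate $i$ reversed. Then
\begin{align*}
\E\big[\ind{Z\in H_j,\ X^j_i\ne Z_i}\,q_i(X^j)\big]
&=p\,\E\big[\ind{Z^{(i)}\in H_j,\ v_{ji}Z_i>0}\,q_i(X^j)\big]\\
&\le p\,\E\big[\ind{Z\in H_j}\,q_i(X^j)\big].
\end{align*}
The equality comes from integrating out $\xi_i$ and substituting $-Z_i$ for $Z_i$, since $X^j_i=Z_i$ whenever $v_{ji}Z_i>0$. The inequality holds because $v_{ji}Z_i>0$ implies $\ip{v_j}{Z}>\ip{v_j}{Z^{(i)}}$.

Summing over $i$ and $j$, the run on $(X,X)$ queries a coordinate where $X$ and $Z$ differ with probability at most $pBe^{2D}$. This is at most $0.05$ when $B\le cK^{3/4}$ with $c=1/(500De^{2D})$. Otherwise the runs on $(X,X)$ and $(X,Z)$ agree, and the former rejects whenever $X\notin\cC$. The type I error is therefore at least $0.9$.\qed

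\end{document}
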